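# The Price of Hidden Hypothesis Sharing in Online Multiclass Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online multiclass learning by hypothesis sharing, sets of classes share linear hypotheses and the learner is told which sets contain each class. We study the cost of withholding this information. Suppose that each of $k$ classes has one of $s$ possible membership patterns. With unlimited time, $O(\log s)$ additional mistakes per class suffice, whereas known efficient methods pay order $s$.

When the shared hypotheses are known, we give a deterministic polynomial-time algorithm that makes $O(ks^{2/3}\log s)$ mistakes on separable sequences. When they are unknown, a randomized algorithm attains the same cost per class. Its running time is polynomial apart from a factor $(sC)^{O(C)}$, where $C$ is a given bound on the margin complexity.

The exponent $2/3$ is optimal if the Kesten–Stigum conjecture holds for a planted label cover problem, and we verify that conjecture for low-degree tests. Assuming subexponential hardness of continuous LWE, a superpolynomial dependence on $C$, in the time or in the mistakes, is necessary even for $s=2$.

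## 1. Introduction

A botanist cataloguing a rain forest meets new species every day. She knows that plants fall into a limited number of families, and that each family is recognized by its own cues. However, nobody tells her the family of a new species. She only learns, one specimen at a time, whether she named the species correctly. How many errors must each species cost her before she can exploit what she knows about its family?

Fink, Shalev-Shwartz, Singer and Ullman (2006) modeled this kind of transfer by letting sets of classes share hypotheses. Their Perceptron has a mistake bound that depends on the norms of the shared hypotheses and not on the number of classes. It must be told which sets contain each class, and they left the problem of learning these sets open.

Call the list of sets containing a class its *type*, and suppose there are $k$ classes and $s$ possible types. A vote over all $s^k$ assignments of types pays $O(\log s)$ mistakes per class. The question is what can be done in time polynomial in $k$.

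Later work learned shared structure through matrix norms (Amit et al., 2007; Kakade et al., 2012), or studied separate binary tasks whose identity is announced on each trial (Herbster et al., 2020). With separate tasks and known hypotheses, the types are easy to learn: one runs Halving on each task. In multiclass prediction, a label only says that one class outscored another, which is a constraint on two unknown types. General methods for such pairwise problems come from online matrix prediction and online local learning (Hazan et al., 2012; Christiano, 2014). The best regret over $m$ trials is $O(\sqrt{ksm})$, due to Awasthi et al. (2015), who also gave evidence that it is optimal for arbitrary pairwise payoffs. This corresponds to order $s$ mistakes per class, as does eliminating types one at a time. To our knowledge, no bound that is sublinear in $s$ and independent of the margin was known, even when the hypotheses are given.

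We show that, under a standard kind of average-case assumption, the efficient cost per class on separable sequences is $s^{2/3}$ up to logarithmic factors.

* If the hypotheses are known, a deterministic polynomial-time algorithm makes $O(ks^{2/3}\log s)$ mistakes (Theorem 1).
* If they are unknown and have margin complexity at most a given $C$, a randomized algorithm makes $O(ks^{2/3}\log s)+\tilde O(s^{1/3}C)$ mistakes. Its time is $(sC)^{O(C)}$ times a polynomial (Theorem 2).
* Under the Kesten–Stigum conjecture for planted label cover, every learner that runs in time polynomial in $k$ makes $\Omega(ks^{2/3}/\log^{5/3}s)$ mistakes, even if it knows the hypotheses (Theorem 3). No additive function of $s$ and $C$ can replace this cost.
* If continuous LWE is subexponentially hard, the time and the additive term in Theorem 2 cannot both be polynomial in $C$, even for two types (Theorem 4).

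The exponent has the same origin in the upper and the lower bound. Cut the candidate scores of two classes into $A$ consecutive cells. A comparison between different cells is linear in the unknown types, and costs about $A^2$ mistakes per class. A comparison within a cell is quadratic but sparse, and costs about $s/A$. The two costs agree at $A=s^{1/3}$.

## 2. Problem Setting

There are $m$ trials. On trial $t$ the learner sees an instance $\mathbf x_t$, predicts a label $\hat y_t$ from the set $\mathcal Y_t$ of classes seen so far, and receives the label $y_t$. As in Fink et al. (2006), the first appearance of a class is not counted as a mistake. We write $M$ for the number of mistakes and $k$ for the final number of classes, which our algorithms need not know.

A sharing structure is a collection $\mathcal T$ of indicator functions on the classes. Each $\tau\in\mathcal T$ has a feature mapping $\boldsymbol\phi^\tau$ and a weight vector $\mathbf u^\tau$. The competing hypothesis is

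$$h^\star(\mathbf x,r)=\sum_{\tau\in\mathcal T}\tau(r)\,\langle\mathbf u^\tau,\boldsymbol\phi^\tau(\mathbf x,r)\rangle .$$

The type of class $r$ is the pattern $\sigma(r)=(\tau(r))_{\tau\in\mathcal T}$. The learner knows the feature mappings and a list of $s\ge2$ admissible types, but not the type of any class. If the sets form a partition then $s=|\mathcal T|$. Our upper bounds allow any list of types, and our lower bounds use partitions.

Let $U$ be the concatenation of the vectors $\mathbf u^\tau$. For a type $\sigma$, let $V_t^{r,\sigma}$ be the concatenation of the vectors $\sigma_\tau\boldsymbol\phi^\tau(\mathbf x_t,r)$. Thus $\langle U,V_t^{r,\sigma}\rangle$ is the score that class $r$ would receive if its type were $\sigma$. A sequence is *separable* if, for some $U$ and some assignment of types,

$$\langle U,\,V_t^{y_t,\sigma(y_t)}-V_t^{r,\sigma(r)}\rangle\ge1\qquad\text{whenever } y_t,r\in\mathcal Y_t \text{ and } r\ne y_t. \tag{1}$$

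It has *complexity at most $C$* if, in addition, $4\|U\|^2\max_{t,r,\sigma}\|V_t^{r,\sigma}\|^2\le C$.

We use the classical Perceptron bound in the following form. Start from $Z=0$, and repeatedly add a difference vector from Eq. (1) whose inner product with the current $Z$ is nonpositive. Then at most $C$ additions are possible.

Hence known types allow $C$ mistakes. With unknown types, Weighted Majority (Littlestone & Warmuth, 1994) over one Perceptron per assignment makes $O(k\log s+C)$ mistakes, in time exponential in $k$.

If $U$ is known, there is a simple efficient rule. Predict the class of the highest scoring pair $(r,\sigma)$ that has not been discarded, and discard that pair after a mistake. On separable sequences this makes at most $k(s-1)$ mistakes.

## 3. Learning the memberships

In this section the learner receives on each trial an arbitrary table of scores $a_t(r,\sigma)$. When $U$ is known we take $a_t(r,\sigma)=\langle U,V_t^{r,\sigma}\rangle$.

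Our matrices are indexed by pairs $(r,\sigma)$. The $s$ pairs of class $r$ form *block* $r$, and $P_r$ is the projection onto this block. Given an assignment of types, let $\mathbf v$ be the indicator vector of the pairs $(r,\sigma(r))$. Set

$$A=\lceil s^{1/3}\rceil,\qquad \eta=\frac1{400A^2}.$$

Fix a trial and two classes $r\ne r'$. Sort the $2s$ pairs in their blocks by increasing score, breaking ties by a fixed order. Let $\mathrm{pos}(i)$ be the position of pair $i$, and call $b(i)=\lceil \mathrm{pos}(i)/(2A^2)\rceil\in\{1,\dots,A\}$ its *cell*. Define a symmetric matrix $X=X^{r,r'}$ as follows. For $i$ in block $r$ and $j$ in block $r'$,

$$X_{ii}=b(i),\qquad X_{jj}=-b(j),\qquad X_{ij}=X_{ji}=\mathbf 1[b(i)=b(j)]\;\mathrm{sign}(\mathrm{pos}(i)-\mathrm{pos}(j)).$$

All other entries are zero. We have $X^{r',r}=-X^{r,r'}$, and we put $X^{r,r}=0$.

If $i$ and $j$ are the true pairs of $r$ and $r'$, then $\mathbf v^\top X\mathbf v=b(i)-b(j)+2X_{ij}$. Since $A\ge2$, it follows that

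$$\mathbf v^\top X\mathbf v\ge1\ \text{ if } a_t(i)>a_t(j),\qquad\text{and}\qquad \mathbf v^\top X\mathbf v\ge -A\ \text{ always}. \tag{2}$$

Each row of $X$ has a diagonal entry of size at most $A$ and at most $2A^2$ other nonzero entries, each $\pm1$. Its $\ell_1$ norm and its squared $\ell_2$ norm are therefore at most $3A^2$. The vector $X\mathbf v$ is a sum of two columns, so

$$\|X\|\le3A^2,\qquad \|X\mathbf v\|^2\le12A^2. \tag{3}$$

The algorithm maintains a negative definite matrix $S$, with which we associate

$$W=(e^{-S}-I)^{-1},\qquad F(S)=-\ln\det(I-e^{S})\ge0 .$$

The function $F$ is convex, because it is the trace of the convex function $-\ln(1-e^x)$. The numbers $\operatorname{tr}(WX^{r,r'})$ form an antisymmetric matrix. By the minimax theorem, a linear program finds a distribution $\pi_t$ on $\mathcal Y_t$ with

$$\sum_{r'}\pi_t(r')\operatorname{tr}(WX^{r,r'})\le0\qquad\text{for all } r\in\mathcal Y_t. \tag{4}$$

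The algorithm is given in Fig. 1. Resolving pairwise preferences through Eq. (4) is familiar from dueling bandits (Dudík et al., 2015), and squared corrections in matrix updates appear in Foster et al. (2018). We use $F$ in place of the usual trace exponential to avoid a factor of $\log k$. A different log-determinant serves that purpose in Christiano (2014).

> INITIALIZE: $S$ is the empty matrix.
>
> **For** $t=1,2,\dots$
>
> 1. Receive the scores, compute $\pi_t$ from Eq. (4), and predict $\hat y_t=\arg\max_r\pi_t(r)$. (Skip this step if $\mathcal Y_t$ is empty.)
> 2. If $y_t$ is new, append the diagonal block $-\ln(s+1)\,I_s$ to $S$.
> 3. If $y_t$ is not new and $\hat y_t\ne y_t$, set $S\leftarrow S+\sum_r\pi_t(r)D^r$, where $D^r=\eta X^{y_t,r}-16\eta^2(X^{y_t,r})^2$.
> 4. While some class has $\operatorname{tr}(P_rW)>4$, set $S\leftarrow S-(\ln2)P_r$ and recompute $W$.

*Figure 1.* The membership learning algorithm.

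The analysis rests on the following lemma.

**Lemma 1** *Let $S\prec0$ and $D$ be symmetric, and suppose that $B=W^{1/2}(e^D-I)W^{1/2}\prec I$. Then $S+D\prec0$ and $F(S+D)\le F(S)-\ln\det(I-B)$.*

**Proof** Let $Q=e^{S/2}e^De^{S/2}$. Then

$$I-Q=(I-e^S)^{1/2}(I-B)(I-e^S)^{1/2}\succ0 .$$

We use the Golden–Thompson inequality in the stronger form that follows from Araki (1990): for symmetric $S,D$ and every integer $j\ge1$,

$$\operatorname{tr}e^{j(S+D)}\le\operatorname{tr}\,(e^{S/2}e^De^{S/2})^j .$$

Divide by $j$ and sum over $j$. The right side sums to $-\ln\det(I-Q)=F(S)-\ln\det(I-B)$. Hence the left side converges, which forces $S+D\prec0$, and its sum is $F(S+D)$. ■

Given an assignment of types and a trial with $y_t\in\mathcal Y_t$, let $\varepsilon_t$ be the $\pi_t$-mass of the classes $r\ne y_t$ with $a_t(r,\sigma(r))\ge a_t(y_t,\sigma(y_t))$. Thus $\sum_t\varepsilon_t$ is at most the number of trials on which the assignment fails to rank $y_t$ strictly first.

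**Theorem 1** *The algorithm in Fig. 1 runs in time polynomial in $k$, $s$ and $m$. For every sequence of score tables and labels, and every assignment of types,*

$$M\le1600A^2\,k\ln(e(s+1))+8A\sum_t\varepsilon_t .$$

*In particular, on separable sequences with known $U$ it makes $O(ks^{2/3}\log s)$ mistakes.*

**Proof** We show that $S$ stays negative definite, and we track the potential $\Phi=F(S)-\mathbf v^\top S\mathbf v$. It starts at zero and is nonnegative whenever $S\prec0$.

Step 2 increases $\Phi$ by $s\ln(1+1/s)+\ln(s+1)\le\ln(e(s+1))$.

For an iteration of step 4, apply Lemma 1 with $B=-\frac12W^{1/2}P_rW^{1/2}$. Since $\det(I-B)\ge1+\frac12\operatorname{tr}(P_rW)\ge3$, the value of $F$ drops by at least $\ln 3$. Meanwhile $-\mathbf v^\top S\mathbf v$ grows by $\ln2$. So $\Phi$ drops by at least $\ln(3/2)$.

For step 3, fix $r\ne y_t$ and write $X=X^{y_t,r}$, $E=e^{D^r}-I$ and $P=P_{y_t}+P_r$. Then $E=PEP$, and step 4 of the previous trial ensures that $\|PWP\|\le8$. By Eq. (3), every eigenvalue $x$ of $\eta X$ has $|x|\le0.01$. The corresponding eigenvalue $\xi=e^{x-16x^2}-1$ of $E$ satisfies $|\xi|\le1.2|x|$ and $\xi\le x-14x^2$. Therefore

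$$E+8E^2\preceq\eta X,\qquad \|B\|\le8\|E\|\le\tfrac12,\qquad\text{where } B=W^{1/2}EW^{1/2}.$$

We also have $\operatorname{tr}B^2=\operatorname{tr}(PWP\cdot EWE)\le8\operatorname{tr}(WE^2)$. Lemma 1 and the inequality $-\ln(1-z)\le z+z^2$ for $|z|\le\frac12$ now give $S+D^r\prec0$ and

$$F(S+D^r)-F(S)\le\operatorname{tr}\big(W(E+8E^2)\big)\le\eta\operatorname{tr}(WX^{y_t,r}).$$

This is trivially true for $r=y_t$ as well. Average over $\pi_t$. By convexity and Eq. (4), step 3 keeps $S$ negative definite and does not increase $F$.

Next, Eq. (3) gives $\mathbf v^\top D^r\mathbf v\ge\eta(\mathbf v^\top X^{y_t,r}\mathbf v-\frac12)$ for $r\ne y_t$. On a mistake we have $\pi_t(y_t)\le\frac12$. By Eq. (2), step 3 therefore decreases $\Phi$ by at least

$$\eta\Big(\tfrac12(1-\pi_t(y_t))-(A+1)\varepsilon_t\Big)\ge\eta\Big(\tfrac14-2A\varepsilon_t\Big).$$

Summing all the changes and using $\Phi\ge0$ proves the mistake bound.

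Step 3 never increases $\Phi$ by more than one, so step 4 has $O(m+k\log s)$ iterations in total. The remaining work consists of matrix functions and linear programs of polynomial size. ■

We have described the algorithm in real arithmetic. Between trials $\operatorname{tr}W\le4k$, so $S\preceq -I/(5k)$, and each step shrinks the smallest eigenvalue of $I-e^S$ by at most half. Polynomial precision thus suffices, with a larger constant in the bound.

## 4. Learning the memberships and the hypotheses

We now assume that $U$ is unknown, that the sequence is separable, and that an integer bound $C$ on its complexity is given. We use experts that guess the updates of a Perceptron which knows the types, in the manner of Ben-David et al. (2009). Because Theorem 1 tolerates errors, guesses are needed only on a sparse random set of trials.

Fix $\delta\in(0,\frac12)$, and let $\Gamma=2(C+\ln(1/\delta))$ and $K=40A\Gamma$. An *expert* consists of a vector $Z$, a weight, and a copy of the algorithm in Fig. 1 that runs on the scores $\langle Z,V_t^{r,\sigma}\rangle$. We start with one expert, with $Z=0$ and weight one.

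The learner predicts by weighted plurality. New classes are passed to every expert. Apart from this, the state changes only on the learner's mistakes. On the $j$th mistake, made on trial $t$, we do the following.

1. Every expert that erred updates its matrix and halves its weight.
2. With probability $p_j=\min\{1,K/j\}$ a *branching* occurs, say the $i$th one. Every expert whose vector has received fewer than $C$ additions draws $r$ from its distribution $\pi_t$. It stays in the pool and creates one child for each pair of types $(\sigma,\sigma')$. The child has the vector $Z+V_t^{y_t,\sigma}-V_t^{r,\sigma'}$, the parent's matrix, and $(si)^{-2}$ times the parent's weight.

**Theorem 2** *On every separable sequence of complexity at most $C$, with probability at least $1-\delta$,*

$$M=O\Big(ks^{2/3}\log s+s^{1/3}\big(C+\log\tfrac1\delta\big)+C\log C\Big).$$

*The expected running time is $(sC\log(2/\delta))^{O(C)}$ times a fixed polynomial in $k$, $s$, $m$ and the dimension.*

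**Proof** We follow one distinguished expert, initially the first. Let $\varepsilon_j$ be its quantity from Theorem 1 on the learner's $j$th mistake, computed for the true types. If a branching occurs and this expert draws a class $r$ counted in $\varepsilon_j$, we move to the child that guesses the true types of $y_t$ and $r$.

Each move is a Perceptron addition, so there are at most $C$ moves. After $C$ moves we must have $\varepsilon_j=0$, since otherwise a further addition would be possible. Hence the required child always exists.

Given the past, a move has probability $p_j\varepsilon_j$. Therefore $\exp(\frac12\sum_jp_j\varepsilon_j)\,2^{-\#\text{moves}}$ is a nonnegative supermartingale. By Ville's inequality, $\sum_jp_j\varepsilon_j\le\Gamma$ with probability at least $1-\delta$. In that event $\sum_j\varepsilon_j\le\Gamma(1+M/K)$. By Theorem 1, the number $M'$ of halvings along the distinguished line satisfies

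$$M'\le1600A^2k\ln(e(s+1))+8A\Gamma+M/5 .$$

On each mistake at least half of the weight is halved. All the branchings together multiply the total weight by at most $\prod_i(1+i^{-2})<4$. Comparing the distinguished weight with the total gives, for $M\ge1$,

$$2^{-M'}(sM)^{-2C}\le4\,(3/4)^M .$$

Thus $M\le2.5M'+7C\ln(sM)+5$. Substitute the bound on $M'$ and use $7C\ln(sM)\le M/4+O(C\ln(sC))$. The mistake bound follows.

After $J$ branchings there are at most $(1+s^2J)^C$ experts. The number $J$ is at most a sum of independent coins with total mean $\mu\le K\ln(em)$, so $\mathbb E J^C\le(\mu+C)^C$. Finally, $(\ln(em))^C\le C!\,em$. This proves the time bound. ■

## 5. A matching lower bound

Our lower bound starts from the following *planted label cover* problem. Fix $q>0$ and positive integers $n_1,\dots,n_\ell$ with sum $n$. A *coloring* is a map $[n]\to[\ell]$ that uses color $i$ exactly $n_i$ times. An instance consists of a graph drawn from $G(k,q/k)$ and a coloring $c_{e,r}$ for every edge $e$ and each endpoint $r$ of $e$.

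* In the *null* distribution, all colorings are independent and uniform.
* In the *planted* distribution, we first draw $z\in[n]^k$ uniformly. Each edge $e=\{r,r'\}$ draws a color $i$ with probability $n_i/n$. Its two colorings are then uniform subject to $c_{e,r}(z_r)=c_{e,r'}(z_{r'})=i$.

This is a labelled stochastic block model. Its Kesten–Stigum parameter is $\lambda=q(\ell-1)/(n-1)$.

**Assumption 1** *For fixed parameters with $\lambda<1$, no randomized algorithm running in time polynomial in $k$ distinguishes the two distributions with probability $1-o(1)$.*

This is the usual prediction of hardness below the Kesten–Stigum threshold (Decelle et al., 2011; Heimlicher et al., 2012; Liu et al., 2021), applied to our model. We need it only for $\lambda=O(1/\log^2n)$. The next lemma confirms it for low-degree tests, by a standard method (Hopkins & Steurer, 2017; Kunisky, 2024).

**Lemma 2** *Let $\lambda<1$ and $\Delta^3\le k/(4n)$. Let $T$ be a sum of functions, each depending on the graph and on the colorings of at most $\Delta$ edges. Then*

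$$(\mathbb E_{\rm planted}T-\mathbb E_{\rm null}T)^2\le\frac{2\lambda^3}{1-\lambda}\operatorname{Var}_{\rm null}T .$$

**Proof** Let $1,\xi_1,\dots,\xi_{\ell-1}$ be an orthonormal basis of functions on the colors, under the weights $n_i/n$. Given the graph, the likelihood ratio is $\mathbb E_z\prod_e(1+\chi_e(z))$, where

$$\chi_e(z)=\sum_{l=1}^{\ell-1}\xi_l(c_{e,r}(z_r))\,\xi_l(c_{e,r'}(z_{r'})).$$

Under the null distribution, the $\chi_e$ are centered and independent across edges. The covariance formula for sampling without replacement gives $\mathbb E\,\chi_e(z)\chi_e(z')=(\ell-1)\kappa_r\kappa_{r'}$. Here $\kappa_r=1$ if $z_r=z'_r$, and $\kappa_r=-1/(n-1)$ otherwise. For independent uniform $z,z'$, we have $\mathbb E\kappa_r=0$ and $0\le\mathbb E\kappa_r^d\le1/(n-1)$ for $d\ge2$.

Expand the product into the orthogonal terms $\mathbb E_z\prod_{e\in H}\chi_e(z)$, indexed by subgraphs $H$. Terms with more than $\Delta$ edges are orthogonal to $T$. A term vanishes if $H$ has a vertex of degree one. Otherwise $H$ has $v$ vertices and $v+x$ edges for some $x\ge0$, and the term has squared norm at most $(\ell-1)^{v+x}(n-1)^{-v}$.

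By counting pairings of half-edges, the number of such subgraphs of the complete graph with $v+x\le\Delta$ is at most

$$\binom kv\,2^{v+x}(v+x)!\sum_{\substack{d_1,\dots,d_v\ge2\\ \sum d_i=2(v+x)}}\prod_i\frac1{d_i!}\;\le\;\binom kv2^{x}(v+x)!\,v^{2x}\;\le\;k^v(2\Delta^3)^x .$$

Each is present with probability $(q/k)^{v+x}$. The relevant nonconstant terms therefore have total squared norm at most

$$\sum_{v\ge3}\lambda^v\sum_{x\ge0}(2\Delta^3n/k)^x\le\frac{2\lambda^3}{1-\lambda}.$$

The Cauchy–Schwarz inequality completes the proof. ■

In the reduction, vertices become classes and edges become trials. Matching colors make the true scores of the two endpoints nearly equal, so that a small random shift decides the label. We need a distribution of scores that has stable order statistics and changes very little under a shift. A density that vanishes quadratically at its endpoints has both properties.

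For a large even integer $N$, define on the integers

$$w(x)=\max\{0,\min\{x,N-x\}\},\qquad f(x)=w(x)^2/\Sigma,\qquad \Sigma=\sum_xw(x)^2\in[N^3/12,\,N^3/4].$$

Let $f_0(x)=\frac12(f(x-3)+f(x+3))$. On the support of $f_0$, define $g$ by $f(x-3y)=f_0(x)(1+yg(x))$ for $y=\pm1$. Then $|g|\le1$ and $\mathbb E_{f_0}g=0$. Set

$$n=\lceil3N^3\ln N\rceil,\qquad j=\lfloor\tfrac12\log_2N\rfloor,\qquad q=\lfloor N^2/j\rfloor .$$

Let $G$ be the distribution function of $f$. For $1\le x\le N-1$, *cell* $x$ consists of the ranks $i$ with $\lfloor nG(x-1)\rfloor<i\le\lfloor nG(x)\rfloor$. All cells are nonempty. Call a list of $n$ integers *regular* if, for every $x$, its order statistics with ranks in cell $x$ lie in $\{x-1,x,x+1\}$.

**Lemma 3** *There is an absolute constant $c_0$ such that the following hold for large $N$.*

*(a) A list of $n$ independent draws from $f$ is regular with probability at least $1-2N^{-3}$.*

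*(b) $\mathbb E_{f_0}(1\pm g)^j\le1+c_0j^2/N^2$.*

**Proof** (a) It suffices that, for each $1\le x\le N-2$, the number of draws that are at most $x$ is within $n\min\{f(x),f(x+1)\}$ of its mean $nG(x)$. By symmetry we may take $x<N/2$. The minimum is then $f(x)$, and $G(x)\le xf(x)$. Chernoff's bound gives a failure probability of at most

$$2\exp\big(-nf(x)^2/(3G(x))\big)\le2\exp(-n/(3\Sigma))\le2N^{-4}.$$

Now take a union bound.

(b) Write $\alpha=w(x-3)$ and $\beta=w(x+3)$, so that $|\alpha-\beta|\le6$. Then

$$f_0(x)=\frac{\alpha^2+\beta^2}{2\Sigma},\qquad g(x)^2=\Big(\frac{\alpha^2-\beta^2}{\alpha^2+\beta^2}\Big)^2\le\frac{72}{\alpha^2+\beta^2}.$$

Hence $\mathbb E_{f_0}g^2=O(N/\Sigma)=O(N^{-2})$. If $|g(x)|>1/j$ then $\alpha^2+\beta^2<72j^2$. This happens at $O(j)$ points, of total mass $O(j^3/N^3)$. The quantity $(1\pm g)^j-1\mp jg$ is at most $j^2g^2$ when $|g|\le1/j$, and at most $2\sqrt N$ everywhere. Taking expectations proves the claim. ■

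**Theorem 3** *Under Assumption 1, there is an absolute constant $c>0$ such that the following holds for every sufficiently large fixed $s$. No randomized learner running in time polynomial in $k$ and $m$ guarantees, with probability $2/3$ and for all large $k$,*

$$M\le c\,k\,s^{2/3}/(\ln s)^{5/3}$$

*on all separable sequences. This holds even if $\mathcal T$ is a partition into $s$ sets, $U$ is known, and the complexity is at most $s^2$.*

**Proof** Let $K=\lceil2^9e^{2c_0}\rceil$, and let $N$ be the largest even integer with $2Kn\le s$. For large $s$ we have $s\le N^4\le2^{9j}$ and $q=\Theta(s^{2/3}/(\ln s)^{5/3})$. It suffices to rule out the guarantee $M\le kq/12$.

Take a label cover instance with average degree $q$ and $\ell=N-1$ colors, whose sizes are those of the cells. Then $\lambda=O(1/\log^2N)$. Delete all edges that meet a vertex of degree above $2q$. The degrees are asymptotically Poisson and $q$ is large, so with probability $1-o(1)$ the number of remaining edges is $m'\ge kq/3$. Fix such a graph and orient its edges arbitrarily. Draw an independent uniform sign $y_e$ for every edge.

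*The tables.* For each class $r$ we build a table with $s$ rows and one column for each incident edge. We use two product distributions on rows. On an incoming edge, both have marginal $f$. On an outgoing edge $e$, the distribution $\mu$ has marginal $f_0$, while $\nu$ has marginal $f(\cdot-3y_e)$. Thus $\mu$ does not depend on the signs.

Mark each row independently with probability $1/K$, conditioned on at least $n$ rows being marked. Identify the first $n$ marked rows with $[n]$ and call them *real*. Draw the other marked rows from $\nu$. Draw the unmarked rows from the distribution proportional to $(\mu-\nu/K)_+$.

The real rows are filled in one column at a time, as follows. For edge $e$, choose a uniformly random bijection from $[n]$ to the ranks that sends color $x$ of $c_{e,r}$ to cell $x$, for every $x$. Draw $n$ values from $f$, conditioned on regularity. Give each real row the order statistic of its rank, and add $3y_e$ if $e$ is outgoing. All these distributions are finite and do not depend on $k$.

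*The sequence.* First introduce the $k$ classes. Then present one trial for each edge $e=(r,r')$. Types are row numbers, features are scalars, and $\mathbf u^\tau=1$ for every $\tau$. For each endpoint of $e$, the feature of type $\tau$ is $5$ plus the entry in row $\tau$ and column $e$ of its table. The features of all other classes are zero. The label is $r$ if $y_e=1$, and $r'$ otherwise.

*The planted case.* Give class $r$ the type of its real row $z_r$. On each edge the two true rows have the same color. By regularity, their values before the shift differ by at most two. After the shift by $3y_e$, the labelled endpoint leads by at least one. Its score is at least three, and the remaining classes score zero. So the sequence is always separable, with complexity at most $4s(N+7)^2\le s^2$. The learner therefore has $M\le m'/4$ with probability at least $2/3$.

*The null case.* The bijections are now independent uniform permutations. Given the signs, the tables are independent, and each has the following description. Draw $s$ rows independently, using $\nu$ for a marked row and the residual distribution otherwise. Then condition on having at least $n$ marks and on the regularity of the unshifted columns of the real rows.

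The conditioning event has probability at least $1/4$. This follows from $s\ge2Kn$ and Lemma 3(a), since there are at most $2N^2$ columns.

The function $(\mu-\nu/K)_+$ has total mass at least $1-1/K$. Before conditioning, the law of a row is therefore at most $\nu/K+(\mu-\nu/K)_+=\max\{\mu,\nu/K\}$. Put $\Lambda=\nu/\mu$. The density of the table with respect to $\mu^{\otimes s}$ is thus at most

$$4\prod_{\rm rows}\max\{1,\Lambda/K\}.$$

By Lemma 3(b),

$$\mathbb E_\mu(\Lambda/K)^j\le K^{-j}\exp(2qc_0j^2/N^2)\le2^{-9j}\le1/s .$$

Since $\max\{1,x\}^2\le1+x^j$ for $x\ge0$, the density has second moment at most $16(1+1/s)^s\le16e$.

Compare this with an ideal experiment in which every row of every table is drawn from its $\mu$. There the signs are independent of all the features, so each prediction is wrong with conditional probability at least $1/2$. Hoeffding's inequality gives $\Pr[M\le m'/4]\le e^{-m'/8}$. By the Cauchy–Schwarz inequality, in the null case

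$$\Pr[M\le m'/4]\le\big((16e)^ke^{-m'/8}\big)^{1/2}\le e^{-k},$$

because $m'\ge kq/3$ and $q$ is large.

Finally, repeat the reduction $k$ times on the same instance with fresh randomness, and answer "planted" if some run ends with $M\le m'/4$. Runs that exceed the learner's time bound are abandoned. This test is correct with probability $1-o(1)$ in both cases, contradicting Assumption 1. ■

Theorem 3 fixes $s$ and $C$ and lets $k$ grow. It therefore applies to learners whose running time and additive mistake term depend arbitrarily on $s$ and $C$, including learners of the kind in Theorem 2.

## 6. The dependence on the complexity

It remains to ask whether Theorem 2 could be made polynomial in $C$. We answer this using continuous LWE (Bruna et al., 2021). The secret is a uniform unit vector $\mathbf w\in\mathbb R^d$. A sample is a pair $(\mathbf x,b)$ with

$$\mathbf x\sim\mathcal N(0,I/(2\pi)),\qquad b=2\sqrt d\,\langle\mathbf w,\mathbf x\rangle+\xi\bmod1,\qquad \xi\sim\mathcal N(0,1/(2\pi d^2)).$$

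**Assumption 2** *No algorithm running in time $2^{d^{0.9}}$ distinguishes such samples, with constant advantage, from samples in which $b$ is uniform and independent of $\mathbf x$.*

Bruna et al. give a quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors.

Daniely (2016) and Tiegel (2023) prove hardness of agnostic learning by approximating a periodic function with a polynomial that fails on rare outliers. We start from the same idea, but we need exact separability. We use the hidden type of a class to absorb its first outlier, and we then retire the class.

**Theorem 4** *Let $s=2$ and let $c$ be any constant. Under Assumption 2, no randomized learner running in time polynomial in $k$, $m$, $C$ and the dimension guarantees, with probability $2/3$,*

$$M\le k\,2^{\sqrt{\log_2C}}+C^c$$

*on all separable sequences of complexity at most $C$.*

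**Proof** Set $q=2^{\lceil\sqrt d\rceil}$, $\Delta=\lceil10d^{3/4}\rceil$ and $k=2^{\lceil d^{0.8}\rceil}$. Introduce a default class and $k-1$ *active* classes. There are $q$ phases, each with a fresh secret $\mathbf w$.

Each phase has one trial for every active class $r$. Draw a sample $(\mathbf x,b)$ and a uniform sign $y$, and put $b'=b+y/4\bmod1$. The label is $r$ if $y=1$, and the default class otherwise.

The two sets of the partition use the same feature mapping. It has one special coordinate and a separate group of coordinates for each phase. Class $r$ receives, in the current group, all monomials in $(\mathbf x,b')$ of degree at most $2\Delta+3$. The default class receives zero. Every other class receives $-1$ in the special coordinate and zero elsewhere.

With probability $1-o(1)$, all samples satisfy $|\xi|\le1/10$ and $\|\mathbf x\|\le\sqrt d$. In that event,

$$\zeta=4\sqrt d\,\langle\mathbf w,\mathbf x\rangle-2b'$$

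lies within $1/5$ of $2\mathbb Z-y/2$. Rounding the inputs to polynomial precision keeps it within $1/4$. Define

$$P(\zeta)=\pm\prod_{|i|\le\Delta}4(\zeta-i),\qquad Q(\zeta)=4(\Delta^2-\zeta^2)P(\zeta).$$

Both have absolute value at least one on every sample. For the appropriate fixed choice of sign in $P$, both have sign $y$ when $|\zeta|<\Delta$. When $|\zeta|>\Delta$ their signs are opposite, so exactly one of them has sign $y$.

Let $\mathbf u^1$ hold the coefficients of $P$ in each phase, and let $\mathbf u^2$ hold those of $Q$. Both have $1$ in the special coordinate. When a trial of class $r$ has $|\zeta|>\Delta$, give $r$ the type that is correct on this trial, and make $r$ inactive in all later phases. Classes that remain active receive the first type.

The sequence is separable. Its dimension and its complexity are bounded by some $C=d^{O(\Delta)}$, so the learner's guarantee is $M=o(kq)$. A Gaussian tail bound gives $\Pr[|\zeta|>\Delta]\le q^{-2}$. Hence, with probability $1-o(1)$, at least $0.9k$ classes stay active throughout.

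Given challenge samples, pick a uniformly random phase. Simulate the earlier phases with secrets of our own, and use the challenge samples in the chosen phase. Its secret is not needed, since retirements take effect only afterwards. Accept if the learner makes fewer than $k/4$ mistakes in this phase.

For genuine samples we accept with probability at least $2/3-o(1)$. For uniform $b$, the signs in this phase are independent of the features, so we accept with probability $o(1)$. The running time is $2^{O(d^{0.8})}$, contradicting Assumption 2. ■

## 7. Discussion

We have shown that on separable sequences the sets of a hypothesis sharing model can be learned for $O(s^{2/3}\log s)$ mistakes per class, in time polynomial in the number of classes. Under Assumption 1 the exponent cannot be lowered. The gap from $\log s$ is caused by the competition between classes. It persists when the hypotheses are known, where the corresponding multitask problem has no gap. Under Assumption 2, unknown hypotheses add a second obstacle, which is present already with two types.

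Both lower bounds are conditional, and it would be valuable to derive the exponent $2/3$ from a lattice assumption. Theorem 1 tolerates errors of the competing hypothesis at a cost of $O(s^{1/3})$ each, while Theorem 2 requires separability. The best efficient guarantee on noisy sequences remains open.
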